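# The Limits of Dimension Reduction by Sieving for Convex Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how small the reduced problems of adaptive sieving can be when the index sets are chosen optimally and an approximate solution suffices. Consider Euclidean convex clustering of $N$ uniform random points in $[0,1]^d$, with $d\ge2$ fixed, Gaussian $k$-nearest-neighbor weights, $\log N\ll k\ll N$, and a small fixed normalized regularization parameter. Let $1\le r<d$ and $r/d<\alpha<(r+1)/d$. With high probability, the best approximation ratio attainable with $(N/k)^\alpha$ distinct centroids is $\gamma_d/\gamma_r$, up to an error that vanishes with the parameter. Here $\gamma_d$ is the projection constant of $\ell_2^d$. In the plane, the relative duality gap stays above $0.12$ until a constant fraction of the edges has been released, whatever the sieving rule. We also determine the worst-case threshold for every $\ell_p$ penalty.

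**Keywords:** Adaptive sieving, convex clustering, dimension reduction, lower bounds, projection constant.

**AMS subject classification:** 90C06, 90C25, 49J45

## 1. Introduction and Related Work

Convex clustering [1] groups data by fusing their centroids. Given data $A=(a_1,\dots,a_N)\in\mathbb R^{d\times N}$ and positive weights on an edge set $\mathcal E$, it minimizes
$$
F_\lambda(X)=\frac12\sum_{i=1}^N|x_i-a_i|^2+\lambda P(X),\qquad P(X)=\sum_{(i,j)\in\mathcal E}w_{ij}\|x_i-x_j\|_p .
$$
Yuan, Chang, Sun and Toh [2] accelerate solvers for this model by adaptive sieving (AS) and enhanced adaptive sieving (EAS). These techniques impose $x_i=x_j$ on a set $I$ of edges, solve the resulting reduced problem, and release edges from $I$ until a tolerance is met. The reduced problem has one vector variable for each fused group and one for each released edge. The authors prove finite convergence and observe very small reduced problems at a relative duality gap of $10^{-6}$. They note that all indices may have to be sieved, and they leave the average case open. Related methods include sieving for sparse solutions [3] and cut pursuit [4].

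A small reduced problem exists when the exact solution has few clusters. Recovery results such as [5, 6] describe settings with well separated groups. One might hope that at a fixed tolerance no such structure is needed, since nearby centroids could be merged. We show that this is true for $p=1$, up to a small additive error, and false for $p=2$. We also determine the size of the loss.

Let $q$ be the exponent conjugate to $p$, and define
$$
\gamma_{d,p}=d\,\max_\mu\ \min_{\|\nu\|_q=1}\int|\langle b,\nu\rangle|\,d\mu(b),\tag{1}
$$
where $\mu$ ranges over the probability measures on the unit sphere of $\ell_p^d$. The uniform measure on the coordinate vectors gives $\gamma_{d,p}\ge1$, and equality holds for $p=1$. For $p=2$, with $\theta$ uniform on the sphere,
$$
\gamma_d:=\gamma_{d,2}=d\,\mathbb E|\theta_1|,\qquad \gamma_1=1,\quad\gamma_2=\frac4\pi,\quad\gamma_3=\frac32,\quad\gamma_d\sim\sqrt{2d/\pi}.
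$$
By [7], $\gamma_{d,p}$ is the absolute projection constant of $\ell_q^d$. Our proofs use only (1).

We prove three results, all in fixed dimension.

- **Worst case (Theorem 2).** For data in the unit cube, $O(\varepsilon^{-d})$ distinct centroids always reach $\gamma_{d,p}$ times the optimal value, plus $\varepsilon N$. For any smaller factor, there are bounded-degree instances that require $\Omega(N)$ released edges.
- **Average case (Theorem 3).** For the random model in the abstract, the best ratio is a step function of the exponent of the number of centroids. Its steps are $\gamma_d/\gamma_1>\dots>\gamma_d/\gamma_{d-1}>1$. Improving on the first step by a fixed amount requires a constant fraction of all edges to be released.
- **An example with $k=8$ (Theorem 4).** Just below the parameter at which the single cluster splits, every reduced problem with at most $N^{1-\varepsilon}$ centroids returns exactly the single cluster.

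The closest earlier results come from the calculus of variations. Babadjian and Iurlano [8] show that the nuclear norm governs the approximation of vector fields by piecewise constant ones, because jumps have rank one. This is the continuum origin of the factor $\gamma_d$. It gives no bound on the size of a reduced problem, since every function on a finite graph is piecewise constant.

Gennaioli and Rindler [9] recently proved Bouchitté's vanishing mass conjecture for first-order operators, using barrier functions and the heat flow. Case (a) of our Theorem 1 is a form of its gradient case. We do not claim that case as new, and the idea of smoothing by the heat flow is theirs. To our knowledge, case (b), which converts a bound on the number of *values* into a rank constraint, is new, as are Theorems 2–4.

Section 2 proves the analytic inequalities. Section 3 applies them to convex clustering and constructs matching upper bounds. Section 4 gives the example, and Section 5 concludes.

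**Notation.** We write $|\cdot|$ for the Euclidean norm, the Frobenius norm and cardinality. The singular values of $M$ are $s_1(M)\ge s_2(M)\ge\cdots$, and $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. The minimizer and minimum of $F_\lambda$ are $X^*$ and $F_\lambda^*$. We denote by $K(X)$ the number of distinct columns of $X$, and by $e(X)$ the number of edges with $x_i\ne x_j$. The normalized parameter is
$$t=\lambda P(A)/N,$$
so that $F^*_\lambda\le F_\lambda(A)=tN$. Constants $c,C>0$ may change between occurrences and never depend on $N$.

## 2. A Rank Inequality for Structured Sparsity

A dual certificate for a total variation problem is a matrix field dominated by the regularizer. We show that, against maps with sparse gradients or few values, domination is needed only on matrices of low rank.

Throughout this section, fix an integer $1\le r<\min(n,d)$, a number $0<\beta<r+1$, and a norm $f$ on $\mathbb R^{d\times n}$. Let $\Sigma:\mathbb T^n\to\mathbb R^{d\times n}$ and $\chi:\mathbb T^n\to[0,\infty)$ be smooth, with
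$$
\langle\Sigma(y),M\rangle\le\chi(y)f(M)\qquad\text{whenever }\operatorname{rank}M\le r.\tag{2}
$$

### 2.1 An Inequality for Lipschitz Maps

**Theorem 1.** *For every $\varepsilon>0$ there is $c>0$ with the following property. Let $u:\mathbb T^n\to\mathbb R^d$ be Lipschitz with $\int|Du|\le1$. Assume that either*

*(a) the set $\{Du\neq0\}$ has volume at most $c$, or*

*(b) $\int\operatorname{dist}(u,S)\le h$ for some $h>0$ and some nonempty finite set $S$ with $|S|h^\beta\le c$.*

*Then*
$$\int\langle\Sigma,Du\rangle\le\int\chi f(Du)+\varepsilon.$$

*Proof.* Put $\Gamma(y,M)=\langle\Sigma(y),M\rangle-\chi(y)f(M)$. This function is concave and Lipschitz in $M$. By (2), $\Gamma(y,M)\le Cs_{r+1}(M)$.

**Step 1: a martingale.** Fix $T,\delta\in(0,1)$. Let $Y_s=Y_0+W_s$, where $Y_0$ is uniform on $\mathbb T^n$ and $W$ is an independent Brownian motion. In the natural filtration, define for $0\le s\le T$
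$$
U_s=\mathbb E[u(Y_T)\mid\mathcal F_s],\qquad M_s=\mathbb E[Du(Y_T)\mid\mathcal F_s].
$$
These are bounded continuous martingales. If $u_s$ denotes the heat flow of $u$, then $U_s=u_{T-s}(Y_s)$ and $M_s=Du_{T-s}(Y_s)$. Therefore
$$
dU=M\,dW,\qquad dM=\sum_lH_l\,dW^l,\qquad (H_l)_{ij}=(H_j)_{il},
$$
where $H_l=\partial_lDu_{T-s}(Y_s)$. Write $|H|^2=\sum_l|H_l|^2$. We have $|M_0|\le\Lambda_0$, where $\Lambda_0$ is the maximum of the heat kernel at time $T$.

Every stopping time $\sigma\le T$ satisfies $\mathbb E|M_\sigma|\le1$. The point $Y_T$ is uniform and independent of $W_T$. Together with Jensen's inequality, this gives
$$
\int\Gamma(y,Du)\,dy\le\mathbb E\,\Gamma(Y_0,M_T)+C_0\sqrt T\le C_0\,\mathbb E\,s_{r+1}(M_\sigma)+C_0\sqrt T,\tag{3}
$$
with $C_0$ depending only on $\Sigma,\chi,f$.

**Step 2: an estimate away from low rank.** Let $\tau$ be the first time at which $s_{r+1}(M_s)\le\delta(1+|M_s|)$, or $T$ if there is none. Before $\tau$, put $\Theta=M/|M|$ and decompose $H_l=\alpha_l\Theta+H_l^\perp$ orthogonally. The symmetry of $H$ gives
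$$
\alpha_l\Theta_{ij}-\alpha_j\Theta_{il}=(H_j^\perp)_{il}-(H_l^\perp)_{ij}.
$$
Squaring and summing, we obtain $2(|\alpha|^2-|\Theta\alpha|^2)\le4|H^\perp|^2$. Since $1-s_1(\Theta)^2\ge s_2(\Theta)^2\ge\delta^2$, it follows that $|H|^2\le3\delta^{-2}|H^\perp|^2$. This is a pointwise inequality of Stein–Weiss type [10].

By Itô's formula, the drift of $|M|$ is $|H^\perp|^2/(2|M|)$. Hence
$$
\mathbb E\int_0^\tau\frac{|H|^2}{|M|}\,ds\le6\delta^{-2}\,\mathbb E|M_\tau|\le6\delta^{-2}.\tag{4}
$$

**Step 3: stopping at a bounded level.** Let $J=\lceil48\delta^{-3}\rceil$ and $\Lambda_1=2^J\Lambda_0$. For $\Lambda\in\{2\Lambda_0,4\Lambda_0,\dots,\Lambda_1\}$, let $\tau_\Lambda$ be the minimum of $\tau$ and the first time at which $|M|=\Lambda$. Put $p_\Lambda=\mathbb P(|M_{\tau_\Lambda}|=\Lambda)$. Then
$$
\tfrac14\Lambda^2p_\Lambda\le\mathbb E|M_{\tau_\Lambda}-M_0|^2\le\mathbb E\int_0^\tau|H|^2\,\mathbf 1_{\{|M|\le\Lambda\}}\,ds.
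$$
Divide by $\Lambda$ and sum over the $J$ levels. By (4), $\sum_\Lambda\Lambda p_\Lambda\le48\delta^{-2}$, so some level has $\Lambda p_\Lambda\le\delta$. Take $\sigma=\tau_\Lambda$ for this level, and let
$$\Omega=\{\sigma=T,\ s_{r+1}(M_T)>\delta\}.$$
Outside $\Omega$, either $s_{r+1}(M_\sigma)\le\delta(1+|M_\sigma|)$ or $|M_\sigma|=\Lambda$. Thus
$$
\mathbb E\,s_{r+1}(M_\sigma)\le3\delta+\Lambda_1\mathbb P(\Omega).\tag{5}
$$

Now fix $T$ and $\delta$ with $C_0(3\delta+\sqrt T)\le\varepsilon/2$. This fixes $\Lambda_1$ independently of $u$. By (3) and (5), it remains to show that $\mathbb P(\Omega)\to0$ as $c\to0$, uniformly in $u$. In case (a) this is immediate, because $\mathbb P(\Omega)\le\mathbb P(Du(Y_T)\ne0)\le c$.

**Step 4: a small-ball estimate for case (b).** Before $\sigma$, the process $U$ diffuses in at least $r+1$ directions. We show that it is therefore unlikely to end near a given point.

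Choose $\kappa>0$ so that $\beta':=(r+1)\delta^2/(\delta^2+\kappa)>\beta$. Choose $m$ so large that, with $b_0=2(m+1)+\beta'$,
$$c_1:=m\beta'/b_0-\beta/2>0.$$
For $z\in\mathbb R^d$ and $\rho>0$, define
$$
R=(MM^T+\kappa\,\mathrm{Id})^{-1},\qquad\zeta=T-s+\rho^2,
$$
$$
\xi=\frac{(U-z)^TR(U-z)}{\zeta},\qquad V=\zeta^{-\beta/2}(b_0+\xi)^{-m}.
$$
Before $\sigma$ we have $\operatorname{tr}(MM^TR)\ge\beta'$ and $RMM^TR\preceq R$. Regarding $V$ as a function of $(s,U,M)$, we get
$$
\begin{aligned}
\partial_sV+\tfrac12\operatorname{tr}(MM^TD_U^2V)
&\le\frac V\zeta\left[\frac\beta2-\frac{m(\xi+\beta')}{b_0+\xi}+\frac{2m(m+1)\xi}{(b_0+\xi)^2}\right]\\
&\le\frac V\zeta\left[\frac\beta2-\frac{m\beta'}{b_0}\right]=-\frac{c_1V}\zeta .
\end{aligned}
$$
The second inequality uses $(b_0+\xi)^2\ge b_0(b_0+\xi)$.

For $|M|\le\Lambda_1$, the matrix $R$ is uniformly positive definite and has bounded derivatives in $M$. Hence
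$$|D_M\xi|+|D_M^2\xi|\le C\xi,\qquad |D_U\xi|+|D_MD_U\xi|\le C\sqrt{\xi/\zeta}.$$
Consequently $|D_M^2V|\le CV$ and $|D_MD_UV|\le CV/\sqrt\zeta$. The full Itô drift of $V$ is therefore at most
$$
V\left(-\frac{c_1}\zeta+\frac{C|H|}{\sqrt\zeta}+C|H|^2\right)\le C_1|H|^2V,
$$
where $C_1$ is independent of $u,z,\rho$.

It follows that $V_s\exp(-C_1\int_0^s|H|^2)$, stopped at $\sigma$, is a nonnegative supermartingale. Its initial value is at most $T^{-\beta/2}b_0^{-m}$. If $\sigma=T$ and $|U_T-z|\le\rho$, then $V_T\ge\rho^{-\beta}(b_0+1/\kappa)^{-m}$. So for every $Q>0$,
$$
\mathbb P\Big(\Omega,\ \int_0^\sigma|H|^2\le Q,\ |U_T-z|\le\rho\Big)\le Ce^{C_1Q}\rho^\beta .
$$

Take $\rho=Qh$ and sum over $z\in S$. We have $\mathbb E\int_0^\sigma|H|^2\le\Lambda_1^2$ and $\mathbb E\operatorname{dist}(U_T,S)\le h$. Markov's inequality then gives
$$
\mathbb P(\Omega)\le\frac{\Lambda_1^2+1}Q+Ce^{C_1Q}Q^\beta c .
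$$
Choosing $Q$ large and then $c$ small completes the proof. ∎

### 2.2 An Inequality for Lattice Functions

Let $B\subset\mathbb Z^n\setminus\{0\}$ be a finite set containing the coordinate vectors $e_1,\dots,e_n$. Given weights $\omega_b>0$, we take
$$f(M)=\sum_{b\in B}\omega_b\|Mb\|_p.$$
Let $\mathcal L=\{0,\dots,L-1\}^n$. For $x:\mathcal L\to\mathbb R^d$, let $v:\mathbb T^n\to\mathbb R^d$ equal $x_i$ on the cube of side $1/L$ centered at $i/L$. Put
$$
G(x)=L^{1-n}\sum_j\ \sum_{i,\,i+e_j\in\mathcal L}|x_{i+e_j}-x_i|.
$$
We call $x$ *$c$-thin* if $L\ge1/c$ and one of the following holds:

- at most $cL^n$ terms of this sum are nonzero;
- $x$ takes at most $cL^\beta$ values.

**Lemma 1.** *For every $\varepsilon>0$ there is $c>0$ such that every $c$-thin $x$ satisfies*
$$
-\int\langle\operatorname{div}\Sigma,v\rangle\le L^{1-n}\sum_{i\in\mathcal L}\sum_{b\in B}\chi(i/L)\,\omega_b\|x_{i+b}-x_i\|_p+\varepsilon G(x),\tag{6}
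$$
*where $i+b$ is taken modulo $L$.*

*Proof.* Both sides vanish if $G(x)=0$, so we may assume $G(x)=1$. A wrap-around difference is at most the sum of the differences along its grid line. Hence $v$ has total variation at most $2$ on the torus.

We smooth $v$ by a box spline [11]. With $\xi_b$ independent and uniform on $[0,1]$, let
$$u(y)=\mathbb E\,v\Big(y+L^{-1}\sum_b\xi_bb\Big).$$
Writing $Z_b=L^{-1}\sum_{b'\ne b}\xi_{b'}b'$, we have
$$
Du(y)\,b=L\,\mathbb E\big[v(y+Z_b+b/L)-v(y+Z_b)\big].
$$
So $u$ is Lipschitz, $\int|Du|\le2$, and $\int\chi f(Du)$ exceeds the first term on the right of (6) by at most $C/L$. Also, $\int|u-v|\le C/L$.

If at most $cL^n$ differences are nonzero, then $Du$ vanishes outside the $C/L$-neighborhood of at most $cL^n+nL^{n-1}$ faces. This neighborhood has volume at most $Cc$. If instead the set $S$ of values has $|S|\le cL^\beta$, then $\int\operatorname{dist}(u,S)\le h:=C/L$ and $|S|h^\beta\le C^\beta c$.

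In either case, Theorem 1 applies to $u/2$ with error $\varepsilon/4$ when $c$ is small. Integration by parts gives (6). ∎

For $n=d$, define the non-periodic penalty
$$
P_L(x)=L^{1-d}\sum_{b\in B}\omega_b\sum_{i,\,i+b\in\mathcal L}\|x_{i+b}-x_i\|_p .
$$

**Lemma 2.** *Let $n=d$ and $\gamma'>0$. Suppose that $f(M)\ge(\gamma'/d)\operatorname{tr}M$ whenever $\operatorname{rank}M\le r$. For every $\varepsilon>0$ there are $c,C>0$ such that every $c$-thin $x$ satisfies*
$$
P_L(x)+CL^{-d}\sum_{i\in\mathcal L}|x_i-i/L|\ge\gamma'-\varepsilon .\tag{7}
$$

*Proof.* Take $0\le\chi\le1$ with compact support in $(0,1)^d$ and $\int\chi$ close to $1$. Then $\Sigma=(\gamma'/d)\chi\,\mathrm{Id}$ satisfies (2). Since $-\int\langle\nabla\chi,y\rangle\,dy=d\int\chi$, the left side of (6) is at least
$$
\gamma'\int\chi-CL^{-d}\sum_i|x_i-i/L|-C/L.
$$
For large $L$ the wrap-around terms in (6) vanish. Moreover, $G(x)\le C'P_L(x)$, where $C'$ depends only on $d$ and the $\omega_b$. So the right side of (6), with error $\varepsilon'$, is at most $(1+C'\varepsilon')P_L(x)$. Taking $\varepsilon'$ small proves (7). ∎

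## 3. Limits of Sieving for Convex Clustering

A feasible point $X$ of a reduced problem with $K$ centroids and $|I^c|$ released edges has $K(X)\le K$ and $e(X)\le|I^c|$. Lower bounds in terms of $K(X)$ and $e(X)$ therefore hold for every sieving rule and every solver, exact or inexact.

We obtain such bounds from an inequality of the form
$$
\frac{P(X)}{P(A)}+\frac CN\sum_i|x_i-a_i|\ge\gamma'.\tag{8}
$$
Indeed, put $z=(N^{-1}\sum_i|x_i-a_i|^2)^{1/2}$. Then (8) gives $F_\lambda(X)/N\ge z^2/2+t(\gamma'-Cz)$, and hence
$$
F_\lambda(X)\ge(\gamma'-C^2t/2)\,tN,\qquad\text{whereas}\qquad F^*_\lambda\le tN.\tag{9}
$$

### 3.1 A Sharp Worst-Case Threshold

**Theorem 2.** *Let $d\ge2$, $1\le p\le\infty$, $\gamma=\gamma_{d,p}$ and $0<\varepsilon\le1/4$.*

*(i) For all data in $[0,1]^d$, all weights and all $\lambda>0$, some $X$ satisfies*
$$
F_\lambda(X)\le\gamma F^*_\lambda+\varepsilon N,\qquad K(X)\le C\varepsilon^{-d},\qquad\sum_{(i,j)\in\mathcal E:\ x_i\ne x_j}w_{ij}\le C\varepsilon^{-2}P(A),
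$$
*where $C$ depends only on $d$.*

*(ii) There are $c,t_0>0$ and connected bounded-degree instances with $N=L^d$ points in $[0,1]^d$ such that the following holds for each fixed $t\in(0,t_0]$ and all large $L$. Every $X$ with $e(X)\le cN$ or $K(X)\le N^{(2-\varepsilon)/d}$ has*
$$F_\lambda(X)\ge(\gamma-\varepsilon)F^*_\lambda.$$
*On the other hand, some $X$ with $K(X)=O(1)$ and $e(X)=O(N^{1-1/d})$ has $F_\lambda(X)\le(\gamma+\varepsilon)F^*_\lambda$.*

*Proof.* (i) We use the standard device of rounding by random hyperplanes. The minimax theorem applied to (1) gives a random vector $\nu$ with $\|\nu\|_q=1$ and
$$d\,\mathbb E|\langle b,\nu\rangle|\le\gamma\|b\|_p\quad\text{for all }b.$$
Choose $g$ with $\|g\|_p=\langle g,\nu\rangle=1$, and apply one uniformly random signed permutation to both $g$ and $\nu$. The displayed bound is preserved. The matrix $\mathbb E\,g\nu^T$ now commutes with all signed permutations and has trace $1$, so it equals $\mathrm{Id}/d$.

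Let $s$ be independent and uniform on $[-d,d]$, and put $\phi(x)=d^2g\operatorname{sign}(\langle\nu,x\rangle-s)$. For $x,y\in[0,1]^d$,
$$
\mathbb E\phi(x)=x,\qquad\mathbb E\|\phi(x)-\phi(y)\|_p=2d^2\,\mathbb P(\phi(x)\ne\phi(y))\le\gamma\|x-y\|_p .
$$
The columns of $X^*$ lie in $[0,1]^d$, since clipping coordinates increases neither term of $F_\lambda$. Also, $P(X^*)\le P(A)$ and $F^*_\lambda\le dN/2$.

Let $\Phi$ be the average of $J=\lceil C/\varepsilon\rceil$ independent copies of $\phi$, and set $x_i=\Phi(x_i^*)$. Each $x_i$ has mean $x_i^*$ and variance $O(1/J)$, so
$$\mathbb EF_\lambda(X)\le\gamma F^*_\lambda+\varepsilon N/2.$$
The $J$ hyperplanes form at most $(J+1)^d$ cells, which bounds $K(X)$ almost surely. The expected weight of the cut edges is at most $CJP(A)$.

By Markov's inequality, the required bound on $F_\lambda(X)$ holds with probability at least $c\varepsilon$. The required bound on the cut weight fails with probability less than $c\varepsilon$ if its constant is large. So some outcome satisfies both.

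(ii) Approximate an optimal $\mu$ in (1) by a measure on finitely many rational directions, including the coordinate directions. This gives a set $B$ with no opposite vectors, and weights $\omega_b>0$, such that
$$
\sum_b\omega_b\|b\|_p=1,\qquad d\sum_b\omega_b|\langle b,\nu\rangle|\ge(\gamma-\varepsilon/3)\|\nu\|_q\quad\text{for all }\nu .
$$
For $M=g\nu^T$, Hölder's inequality gives $d\,f(M)\ge(\gamma-\varepsilon/3)\operatorname{tr}M$.

Let $a_i=i/L$ for $i\in\mathcal L$. Join $i$ to $i+b$ with weight $\omega_b$ whenever both lie in $\mathcal L$. Then $P(X)=L^{d-1}P_L(x)$ and $P(A)\le L^{d-1}$. Lemma 2, with $r=1$ and $\beta=2-\varepsilon/2$, gives (8) with $\gamma'=\gamma-2\varepsilon/3$ for every $X$ in question. For small $t_0\le1$, (9) yields
$$F_\lambda(X)\ge(\gamma-\varepsilon)tN\ge(\gamma-\varepsilon)F^*_\lambda.$$

For large $L$, this bound applies to the point given by (i) with error $t/4$. Thus $\gamma F^*_\lambda\ge(\gamma-\frac12)tN$, and so
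$$F^*_\lambda\ge tN/2.\tag{10}$$
Part (i) with error $\varepsilon t/2$ now proves the last assertion. ∎

**Remark 1.** On a connected graph, fusing all edges with $x_i=x_j$ gives a reduced problem with $e(X)$ released edges and at most $e(X)+1$ centroids. On the instances in (ii), the smallest possible reduced dimension therefore jumps from $O(N^{1-1/d})$ to $\Omega(N)$ as the target ratio passes from $\gamma+\varepsilon$ to $\gamma-\varepsilon$.

### 3.2 A Construction of Low-Dimensional Centroid Sets

From now on, $p=2$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$. The length and direction of $(\theta_1,\dots,\theta_r)$ are independent, so
$$
\mathbb E|(\theta_1,\dots,\theta_r)|=\frac rd\cdot\frac{\gamma_d}{\gamma_r}.\tag{11}
$$
For $r<d$, the left side exceeds $\mathbb E|(\theta_1,\dots,\theta_r)|^2=r/d$. Hence $\gamma_d$ increases strictly with $d$.

We next move points onto finitely many $r$-planes with expected stretch close to $\gamma_d/\gamma_r$. The construction follows the radial projections of Federer and Fleming [12], with nearly round cells to obtain the right constant.

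**Lemma 3.** *Let $D\subset\mathbb R^d$ be bounded, $1\le r<d$ and $\varepsilon>0$. There are a constant $C$, at most $C$ random affine $r$-planes $\Pi_l$, a random labeling $l(x)$ and a random map $\Phi$ such that, for all $x,y\in D$,*
$$
\Phi(x)\in\Pi_{l(x)},\qquad|\Phi(x)-x|\le\varepsilon,\qquad\mathbb P(l(x)\ne l(y))\le C|x-y|,
$$
$$
\mathbb E|\Phi(x)-\Phi(y)|\le(\gamma_d/\gamma_r+\varepsilon)|x-y|.
$$

*Proof.* First let $r=d-1$. Let $Q$ be a convex polytope with $0$ in its interior, and let $g$ be its gauge. The radial projection $\pi(y)=y/g(y)$ belongs to $W^{1,1}(Q)$ and fixes $\partial Q$. We send $0$ to any point of $\partial Q$.

As $Q$ tends to the unit ball, $\nabla g\to y/|y|$ almost everywhere, and $|D\pi|\le C/|y|$. In the limit, $D\pi$ is $1/|y|$ times an orthogonal projection of rank $d-1$. Dominated convergence and (11) give
$$
\frac1{\operatorname{vol}Q}\int_Q\mathbb E|D\pi(y)\theta|\,dy\ \longrightarrow\ \frac d{d-1}\,\mathbb E|(\theta_1,\dots,\theta_{d-1})|=\frac{\gamma_d}{\gamma_{d-1}}.
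$$
Fix $Q$ for which this average is within $\varepsilon/2$ of its limit.

By Vitali's covering theorem, finitely many disjoint homothetic copies of $Q$ fill the open unit cube except for a set of volume at most $\delta$. Define $\Psi$ as the radial projection on each copy. On the rest of the cube, put $\Psi(y)=\lfloor Jy\rfloor/J$ for a large integer $J$. Extend by $\Psi(y+z)=\Psi(y)+z$ for $z\in\mathbb Z^d$.

As $J\to\infty$, the jumps on the boundaries of the copies contribute $O(1/J)$ to the variation per period. The other jumps contribute at most $d\delta+o(1)$. Let $\mathcal V(b)$ be the variation of $\Psi$ per period in direction $b$. For small $\delta$ and large $J$,
$$\mathbb E\,\mathcal V(\theta)\le\gamma_d/\gamma_{d-1}+\varepsilon.$$

Take a uniformly random orthogonal matrix $O$, an independent uniform $z\in[0,1]^d$, and $s=\varepsilon/\sqrt d$. Set
$$\Phi(x)=sO^T\big(\Psi(Ox/s+z)-z\big).$$
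The displacement is at most $\varepsilon$. The stretch bound follows from the translation inequality
$$\int_{[0,1]^d}|\Psi(y+b)-\Psi(y)|\,dy\le\mathcal V(b).$$

Each period splits into finitely many polyhedral pieces: the cones over the facets of the copies, and the parts of the remainder in each grid cube. The map $\Psi$ sends each piece into a hyperplane. Label $x$ by the piece containing $Ox/s+z$. Only boundedly many labels occur on $D$. The pieces have finite perimeter, so the random shift separates $x$ and $y$ with probability at most $C|x-y|$.

For smaller $r$ we use induction. Given a map $\Phi$ into $j$-planes, apply inside each plane an independent copy of the construction above, in dimension $j$ and with error $\varepsilon'$. Call the composition $\Phi'$, and use pairs of labels. Separating the cases $l(x)=l(y)$ and $l(x)\ne l(y)$, we get
$$
\mathbb E|\Phi'(x)-\Phi'(y)|\le(\gamma_j/\gamma_{j-1}+\varepsilon')\,\mathbb E|\Phi(x)-\Phi(y)|+2\varepsilon'C|x-y|.
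$$
The new labels differ with probability at most $C|x-y|+C'\,\mathbb E|\Phi(x)-\Phi(y)|$. Choose each $\varepsilon'$ after the preceding constant $C$. The ratios telescope to $\gamma_d/\gamma_r$, with total error as small as we wish. ∎

### 3.3 A Sharp Average-Case Trade-off

Let $a_1,\dots,a_N$ be independent and uniform on $[0,1]^d$. Join two points if either is among the $k$ nearest neighbors of the other. As in [2], use the weights $w_{ij}=\exp(-|a_i-a_j|^2/2)$.

**Theorem 3.** *Let $p=2$, $1\le r<d$ and $0<\varepsilon\le1/4$. Suppose that $k/\log N\to\infty$ and $k/N\to0$. There are $c,t_0>0$, and for each fixed $t\in(0,t_0]$ a constant $C$, such that the following hold with probability tending to one.*

*(i) Every $X$ with $K(X)\le(N/k)^{(r+1-\varepsilon)/d}$ has $F_\lambda(X)\ge(\gamma_d/\gamma_r-\varepsilon)F^*_\lambda$.*

*(ii) Some $X$ with $K(X)\le C(N/k)^{r/d}$ has $F_\lambda(X)\le(\gamma_d/\gamma_r+\varepsilon)F^*_\lambda$.*

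*(iii) Every $X$ with $e(X)\le c|\mathcal E|$ has $F_\lambda(X)\ge(\gamma_d-\varepsilon)F^*_\lambda$.*

*(iv) Some $X$ with $K(X)\le C$ and $e(X)\le C(k/N)^{1/d}|\mathcal E|$ has $F_\lambda(X)\le(\gamma_d+\varepsilon)F^*_\lambda$.*

*Proof.* **Step 1: the graph.** Let $v_d$ be the volume of the unit ball, and let $h=(k/(v_dN))^{1/d}$. Fix a large constant $\ell$. Divide the cube into $L^d$ cells, where $L=\lfloor\ell/h\rfloor$, and put
$$n_0=N/L^d=(1+o(1))\,k/(v_d\ell^d).$$
By the Chernoff bound, with probability tending to one, all cells simultaneously contain $(1+o(1))n_0$ points. We fix data with this property.

A ball of radius $s/L\le1/2$ meets at most $v_d(s+\sqrt d)^d$ cells. It contains at least $v_d(s-\sqrt d)^d$ cells if it lies in the cube, and at least $2^{-d}$ times as many if its center does. So every $k$-nearest-neighbor radius lies between $(\ell-2\sqrt d)/L$ and $3\ell/L$. It is at most $(\ell+2\sqrt d)/L$, except for $o(N)$ points near the boundary. In particular, all weights are $1-o(1)$. Also, $Nk/2\le|\mathcal E|\le Nk$.

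Let $B$ contain one of each pair $\pm b$ of integer vectors with $0<|b|\le\ell-3\sqrt d$, including the $e_j$. Any two points in cells with offset $b\in B$ are adjacent. Put
$$S_\ell=\sum_{b\in B}|b|,\qquad\omega_b=1/S_\ell,\qquad Z=n_0^2L^{d-1}S_\ell\asymp Nkh.$$
All but $o(Nk)$ edges join cells with offset of length at most $\ell+3\sqrt d$. An edge with offset $b$ has length within $\sqrt d/L$ of $|b|/L$. Summing over offsets,
$$
P(A)=\big(1+O(1/\ell)+o(1)\big)Z.\tag{12}
$$

**Step 2: the rank condition.** By Riemann summation, $f(M)\to\mathbb E|M\theta|$ as $\ell\to\infty$, uniformly for $|M|=1$. For $\operatorname{rank}M\le r$, the limit is a convex symmetric function of $s_1(M),\dots,s_r(M)$. Averaging over their permutations and using (11), we obtain
$$
\mathbb E|M\theta|\ge\frac{\gamma_d}{d\gamma_r}\sum_{j\le r}s_j(M)\ge\frac{\gamma_d}{d\gamma_r}\operatorname{tr}M .
$$
For large $\ell$, Lemma 2 therefore applies with $\gamma'$ arbitrarily close to $\gamma_d/\gamma_r$. We take $\beta=r+1-\varepsilon/2$.

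**Step 3: the lower bounds.** Given any $X$, choose one data point from each cell, uniformly and independently. Let $\tilde x_i$ be the centroid that $X$ assigns to the point chosen in cell $i\in\mathcal L$. Then
$$
\mathbb EP_L(\tilde x)\le(1+o(1))\frac{P(X)}Z,
$$
$$
\mathbb E\,L^{-d}\sum_{i\in\mathcal L}|\tilde x_i-i/L|\le\frac{1+o(1)}N\sum_{j=1}^N|x_j-a_j|+\frac{\sqrt d}L .
$$

Under the hypothesis of (i), $\tilde x$ takes $o(L^\beta)$ values, so it is thin for large $N$. Under the hypothesis of (iii), we use $r=1$. The expected number of nonzero terms in $G(\tilde x)$ is then at most
$$(1+o(1))\,e(X)/n_0^2\le2c\,v_d\ell^dL^d.$$
So $\tilde x$ is thin with probability as close to one as we wish, provided $c$ is small.

The left side of (7) is always nonnegative. Taking its expectation and using (12), we obtain (8). The constant $\gamma'$ is $\gamma_d/\gamma_r-\varepsilon/2$ in case (i) and $\gamma_d-\varepsilon/2$ in case (iii). All estimates are uniform in $X$. Now (9) proves (i) and (iii) for small $t_0$. As in Theorem 2, the case $r=1$ also gives (10).

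**Step 4: the upper bounds.** Part (iv) follows from Theorem 2(i), (10) and the bound $P(A)=O(h|\mathcal E|)$.

For (ii), apply Lemma 3 with error $\varepsilon'$ to the columns of $X^*$. Round the images to an $\varepsilon'h$-net of the relevant bounded parts of the planes. The resulting $X$ has $O(h^{-r})$ distinct columns, and each column has moved by at most $2\varepsilon'$. Hence
$$
\mathbb EF_\lambda(X)\le(\gamma_d/\gamma_r+\varepsilon')F^*_\lambda+C\varepsilon'N+2\varepsilon'\lambda h|\mathcal E|,
$$
where $C$ depends only on $d$. By (12), $\lambda h|\mathcal E|=O(tN)$. In view of (10), a small $\varepsilon'$ proves (ii). ∎

**Remark 2.** Three comments explain the scope of the theorem.

1. The experiments in [2] stop when $(F_\lambda(X)-D)/(1+|F_\lambda(X)|+|D|)<10^{-6}$, where $D\le F^*_\lambda$ is a dual value. By (10), a ratio of at least $\gamma'>1$ forces this quantity to be at least $(\gamma'-1)/(\gamma'+1)-o(1)$. For $d=2$, we have $(4-\pi)/(4+\pi)>0.12$. In this model, AS, EAS and every other sieving rule must therefore solve a reduced problem whose dimension is a constant fraction of the original one.
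2. The upper bounds round $X^*$. They show that the lower bounds are sharp, but they are not fast algorithms.
3. A group counted by $K(X)$ need not be connected in $\mathcal E$. To realize the centroid counts in the upper bounds, one must allow pairs of weight zero to be fused. The lower bounds hold with or without this freedom.

## 4. An Explicit Example

The lower bounds in Section 3 assume that $t$ is small. The same obstruction can occur at the first split of the clustering path, and with a constant number of neighbors.

Let $N=L^2$, and define
$$a(y)=(\cos2\pi y_1,\ \sin2\pi y_1,\ \cos2\pi y_2,\ \sin2\pi y_2).$$
Take $a_i=a(i/L)$ for $i\in\{0,\dots,L-1\}^2$, with $p=2$ and Gaussian weights for $k=8$. For large $L$, the neighbors of $i$ are $i\pm b$ modulo $L$, where $b\in B=\{e_1,e_2,e_1+e_2,e_1-e_2\}$. Put
$$s=2\sin(\pi/L),\qquad\lambda_*^{-1}=s\big(e^{-s^2/2}+\sqrt2\,e^{-s^2}\big).$$

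**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for large $L$. For all $\lambda>0$,*
$$X^*=(1-\lambda/\lambda_*)_+A,\qquad F^*_\lambda=\big(1-(1-\lambda/\lambda_*)_+^2\big)F_\lambda(0).$$
*However, for $\lambda\ge0.86\lambda_*$, every reduced problem with at most $N^{1-\varepsilon}$ centroids, or with at most $cN$ released edges, has the unique solution $X=0$.*

*Proof.* Summing over the four axial and the four diagonal neighbors gives
$$\sum_jw_{ij}\frac{a_i-a_j}{|a_i-a_j|}=\frac{a_i}{\lambda_*}.$$
Thus $A/\lambda_*\in\partial P(zA)$ for all $z\ge0$, and $P(A)=|A|^2/\lambda_*$. Since $\partial P(0)$ is convex and contains $0$, both formulas follow.

For $\nu\in\mathbb R^2$,
$$\sum_{b\in B}|\langle b,\nu\rangle|=\|\nu\|_1+2\|\nu\|_\infty\ge2\sqrt2\,|\nu|.$$
Indeed, the concave function $3\cos\varphi+\sin\varphi$ on $[0,\pi/4]$ has endpoint values $3$ and $2\sqrt2$. Also, $|Da(y)\nu|=2\pi|\nu|$. Hence (2) holds with $r=1$, $\chi=1$, $\omega_b=1$ and $\Sigma=(\sqrt2/\pi)Da$.

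We have $-\operatorname{div}\Sigma=4\sqrt2\,\pi a$. The mean of $a$ over the cell centered at $i/L$ is $(L/\pi)\sin(\pi/L)\,a_i$. All weights tend to $1$, and $\lambda_*\sim L/(2\pi(1+\sqrt2))$.

Apply Lemma 1 with $\beta=2-\varepsilon$ and a small error $\varepsilon'$. Every feasible point $X$ of such a reduced problem satisfies
$$
\langle A,X\rangle\le(1+2\varepsilon')\,\frac{1+\sqrt2}{2\sqrt2}\,\lambda_*P(X)\le0.86\,\lambda_*P(X).
$$
Therefore
$$F_\lambda(X)-F_\lambda(0)=\tfrac12|X|^2-\langle A,X\rangle+\lambda P(X)\ge\tfrac12|X|^2.$$
Since $0$ is feasible, it is the unique solution. ∎

At $\lambda=0.9\lambda_*$, for example, the optimum improves on the single cluster by one percent. No reduced problem with at most $N^{1-\varepsilon}$ centroids recovers any part of that improvement.

## 5. Conclusion

We have determined the best approximation ratio of small reduced problems for convex clustering. In the worst case, the threshold is the projection constant $\gamma_{d,p}$. For uniform random data with the Euclidean penalty, $\log N\ll k\ll N$ and small $t$, the ratio descends through the steps $\gamma_d/\gamma_r$ as the number of centroids grows.

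These results are consistent with the experiments in [2], whose data have pronounced clusters. They show that a guarantee of small reduced problems for $p=2$ needs a structural assumption on the instance. A looser tolerance, random data or a better sieving rule cannot replace it.

Two questions remain open here: whether Theorem 3 has an analogue for constant $k$, and what the ratio is at the transition sizes $K\asymp(N/k)^{r/d}$ with $2\le r\le d$.
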